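# A short proof of the width bound for multi-operator cluster DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pralet, Schiex and Verfaillie stated that the Multi-operator Cluster DAG (MCDAG) of an influence diagram is never wider than the best decomposition based on potentials. We give a short, self-contained proof. It adds one *reference term*, which carries no utility, and tracks only how the other terms differ from it. Max nodes are measured with the refined hypergraph that those authors describe in a footnote. A five-variable example shows that the bound is false without this refinement.

## 1 INTRODUCTION

Variable elimination with potentials solves an influence diagram at a cost exponential in its constrained induced-width [Jensen *et al.*, 1994]. The MCDAG architecture [Pralet *et al.*, 2006a] first rewrites the expected utility into nodes that each use a single elimination operator, and then decomposes each node separately. Theorem 1 of that paper, which we call *the source*, asserts that this never increases the width. Its proof is deferred to [Pralet *et al.*, 2006b].

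This paper derives the theorem from an invariant on scopes, without using any proposition of the source. We recall the construction and locate the difficulty (Section 2), establish the invariant (Section 3), and deduce the bound (Section 4). We then discuss earlier work (Section 5) and a consequence for table sizes (Section 6).

## 2 MOTIVATIONS

**Notations and definitions** An influence diagram has chance variables $C$, decisions $D=\{D_1,\dots,D_q\}$, a set $P$ containing one table $P_y=P_{y|pa(y)}$ for each $y\in C$, and a nonempty set $U$ of utility functions. The members of $P\cup U$ are treated as distinct symbols. The diagram is acyclic, and every variable observed before a decision is a parent of that decision. The maximal expected utility is

$$\sum_{I_0}\max_{D_1}\cdots\sum_{I_{q-1}}\max_{D_q}\sum_{I_q}\Big(\prod_{y\in C}P_y\Big)\Big(\sum_{U_i\in U}U_i\Big),\tag{1}$$

where $I_{k-1}$ holds the chance variables first observed just before $D_k$, and $I_q$ holds those never observed.

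A *block* is a maximal run of variables with the same operator in (1). An order is *admissible* if it lists the blocks from right to left, in any order within each block.

Eliminating $x$ from a hypergraph replaces the hyperedges containing $x$ by their union minus $x$. The *width* of an elimination order is the largest size of a hyperedge so created. Let $G_p$ be the hypergraph of the scopes $sc(\phi)$, $\phi\in P\cup U$. The constrained induced-width $w_{G_p}(\preceq_p)$ is the least width of an admissible order on $G_p$.

### 2.1 THE REWRITING PROCESS

**Definition 1.** *A factor is an atom $\phi\in P\cup U$, a sum node $(\sum_S,\times,N)$, or a max node $(\max_S,+,\mathfrak M)$. Here $N$ is a set of factors, and $\mathfrak M$ is a family of such sets, called products. The operands of a node are the members of $N$, or of its products. Its scope is the union of their scopes, minus $S$.*

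A *utility factor* is one in which a utility function occurs, at any depth. The others are *probability factors*. For a set $N$ of factors, $sc(N)$ is the union of their scopes, $N^{+x}=\{f\in N: x\in sc(f)\}$, and $N^{-x}=N-N^{+x}$.

The process maintains a sum of products, which we call *terms*. Initially the terms are the sets $P\cup\{U_i\}$, $U_i\in U$. The variables are *processed* one at a time, in any admissible order. The brackets below give the names of the source's rules.

**Sum step** For $x\in C$, do the following in each term $N$.

1. Replace $N^{+x}$ by the single node $(\sum_x,\times,N^{+x})$. [$D_\Sigma$]
2. While this node has an operand $(\sum_{S'},\times,N')$, replace that operand by the members of $N'$, and add $S'$ to the summed variables. [$R_\Sigma$]
3. While some summed variable $y$ is in the scope of just one operand, and that operand is $P_y$, delete $y$ and $P_y$. Drop the node if it has become $(\sum_\emptyset,\times,\emptyset)$. [$S^1_\Sigma,S^2_\Sigma$]

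Item 3 is performed even when item 2 has nothing to do, since the source leaves no normalization unused (its Section 5). No deletion prevents another, so the replacement depends only on $x$ and $N^{+x}$.

**Max step** For $x\in D$, let $\mathfrak N^{+x}$ be the family of terms with $x$ in their scope. If it is empty, do nothing. Otherwise put $K=\bigcap_{N\in\mathfrak N^{+x}}N^{-x}$.

1. Merge these terms into the single term $K\cup\{m\}$, where $m=(\max_x,+,\{N-K:N\in\mathfrak N^{+x}\})$. [$D_{\max}$]
2. While $m$ has a product $M\cup\{(\max_{S'},+,\mathfrak M')\}$, replace it by the products $M\cup M'$, $M'\in\mathfrak M'$, and add $S'$ to the maximized variables. [$R_{\max}$]

The recomposition rules $R$ and the simplification rules $S$ never enlarge the scope of the node they rewrite. Between steps, the scopes of terms contain only unprocessed variables, and nodes eliminate only processed ones.

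The source attaches preconditions to $D_{\max}$, $R_\Sigma$ and $R_{\max}$. Proposition 4 checks that they always hold, so the process above is that of the source.

### 2.2 MEASURING THE NODES

Each sum or max node $n$ of the final structure has a hypergraph $G_n$. For a sum node, the hyperedges are the scopes of its operands. For a max node, they are the scopes of the operands that are utility factors, as in footnote 3 of the source.

**Definition 2.** *If $n$ eliminates $S$, then $w(n)$ is the least width of an order eliminating $S$ from $G_n$. The largest $w(n)$ is denoted $w_{mcdag}$.*

**Why the footnote is needed** The running text of the source first offers a coarser hypergraph for max nodes, with one hyperedge $sc(M)$ per product $M$. The bound fails for that hypergraph. Consider

$$\sum_z\max_x\max_y\max_t\sum_r P_r\,P_{z|r}\,(U_{r,x}+U_{x,y,t}).\tag{2}$$

The order $r,t,y,x,z$ has width 2 on $G_p$. Processing $r$ gives the terms $\{a\}$ and $\{b,U_{x,y,t}\}$, where

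$$a=(\textstyle\sum_r,\times,\{P_r,P_{z|r},U_{r,x}\}),\qquad b=(\sum_r,\times,\{P_r,P_{z|r}\}).$$

The three decisions, in any order, then give the node $(\max_{x,y,t},+,\{\{a\},\{b,U_{x,y,t}\}\})$, which survives the last step. Its second product has scope $\{z,x,y,t\}$, so its coarse hypergraph has width 3. Its refined hypergraph has the hyperedges $\{z,x\}$ and $\{x,y,t\}$, and width 2.

### 2.3 THE DIFFICULTY

Ordinary variable elimination combines only functions that depend on the current variable $x$. A max step also puts into $m$ factors that do not depend on $x$, namely those missing from some merged term. We must therefore control how the terms differ from one another.

## 3 THE REFERENCE TERM

**Definition 3.** *The reference term $Q$ is initially $P$. It undergoes the sum steps like a term, and takes no part in the max steps.*

The set $Q$ serves only in the analysis and is not counted among the terms. It consists of probability factors, and its scope contains no processed chance variable.

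### 3.1 PROBABILITY FACTORS AND DECISIONS

**Proposition 1.** *When a decision $x$ is about to be processed, no probability factor of a term or of $Q$ has $x$ in its scope.*

*Proof.* Assume the statement for the earlier max steps. Their sets $K$ then contained only probability factors. Hence every term, and every product of a max node, has kept exactly one utility factor. In particular, max nodes are utility factors. Since nested sums are recomposed, a probability factor $f$ is therefore of the form $(\sum_S,\times,M)$ with $M\subseteq P$. For an atom, read $S=\emptyset$ and $M=\{f\}$.

Suppose that $x\in sc(f)$. Then $M$ contains the table of a child of $x$. Among the descendants $y$ of $x$ with $P_y\in M$, take the last in a topological order of the diagram. By acyclicity, $y$ is not observed before $x$, so it has been processed. Thus $y\notin sc(f)$, which forces $y\in S$.

Any other table of $M$ mentioning $y$ would belong to a child of $y$, contrary to the choice of $y$. So item 3 of the sum step would have deleted $P_y$, a contradiction. ∎

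### 3.2 LINKED SETS

Fix an admissible order $o$ of width $w=w_{G_p}(\preceq_p)$ on $G_p$. It need not be the processing order. Let $B(x)$ be the hyperedge created for $x$ when $G_p$ is eliminated along $o$. Let $H$ be the graph in which two variables are adjacent when they share an original or a created hyperedge.

Two variables that share a hyperedge continue to share one until either is eliminated. Hence:

$$\text{the neighbours of $x$ that follow $x$ in $o$ lie in $B(x)$, a clique of size at most $w$.}\tag{3}$$

**Definition 4.** *At a given stage of the process, a set of variables is linked if any two of its members are joined in $H$ by a walk whose inner vertices are all processed.*

Subsets of linked sets are linked, and linked sets remain linked at later stages.

**Proposition 2.** *(a) A union of linked sets that all contain $x$ is linked once $x$ is processed.*

*(b) If the processed variables form an initial segment of $o$, then every linked set of unprocessed variables is a clique of $H$.*

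*Proof.* For (a), concatenate walks at $x$. For (b), take a shortest walk of the required kind between two members. If it has inner vertices, the earliest of them in $o$ precedes its two neighbours on the walk. These are adjacent by (3), so the walk can be shortened, a contradiction. ∎

### 3.3 THE INVARIANT

Write $\triangle$ for symmetric difference. The *tracked sets* are

$$sc(f)\ \text{ for } f\in Q,\qquad\text{and}\qquad sc(N\triangle Q)\ \text{ for each term } N.$$

A factor of a term $N$ belongs to $Q$ or to $N\triangle Q$, so its scope lies in a tracked set.

**Proposition 3.** *The tracked sets are linked initially and after every step.*

*Proof.* Initially they are the hyperedges of $G_p$.

Consider the step for $x$, and let $L$ be the union of the tracked sets that contain $x$ before the step. By Proposition 2(a), $L$ is linked after the step. It suffices to show that each new tracked set lies in an old one or in $L$.

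Call a factor *local* if its scope lies in $L$. Every factor of a term or of $Q$ with $x$ in its scope is local. Moreover,

$$\text{if } x\in sc(N\triangle Q),\text{ then $N$ and $Q$ have the same nonlocal factors.}\tag{4}$$

*Sum step.* Only local factors are removed or created. This settles the factors of $Q$. By (4), it also settles the terms $N$ with $x\in sc(N\triangle Q)$. For any other term, $N^{+x}=Q^{+x}$. Then $N$ and $Q$ undergo the same replacement, and $N\triangle Q$ does not grow.

*Max step.* By Proposition 1, $x\notin sc(Q)$, so (4) applies to every merged term. The nonlocal factors of these terms are thus exactly those of $Q$. Being common to all merged terms and free of $x$, they belong to $K$. Consequently $m$ is built from local factors and is itself local. The new term $K\cup\{m\}$ has the same nonlocal factors as $Q$, so its tracked set lies in $L$. No other tracked set changes. ∎

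**Example** In (2), take $o=r,t,y,x,z$. After the step for $r$, we have $Q=\{b\}$. The scope $\{z,x,y,t\}$ of the term $\{b,U_{x,y,t}\}$ is not linked. However, $b$ cancels against $Q$, and the tracked set is only $\{x,y,t\}$. The term $\{a\}$ has tracked set $sc(\{a,b\})=\{z,x\}$. This set accounts for $b$ when $b$ later enters the max node.

### 3.4 THE PRECONDITIONS

The source's preconditions are of three kinds.

- *Signs.* The factors of each $N^{-x}$ in $D_{\max}$, and those of $M$ in $R_{\max}$, are nonnegative.
- *Variables.* In a recomposition, $S'$ avoids the variables eliminated by the outer node and the scopes of its other operands.
- *Factors.* In $R_\Sigma$, no member of $N'$ is already an operand of the outer node. In $R_{\max}$, $M\cap M'=\emptyset$.

**Proposition 4.** *These conditions hold whenever the process applies the corresponding rule.*

*Proof.* By Proposition 1 and its proof, the sign conditions concern only probability factors, which are nonnegative. For the rest, the process maintains two properties, where occurrences are counted at any depth.

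(i) Two factors of a term contain no common atom, and no variable eliminated in one occurs in the other. Indeed, every factor used to build a new node stood in a term beside every retained factor (those of $N^{-x}$, or of $K$), and $x$ does not occur in the retained factors.

(ii) A processed decision occurs in at most one term. Indeed, its own step merges all the terms in which it occurs, and terms are never split.

The inner node of a recomposition is a factor of an old term. Its set $S'$ does not contain $x$. By (i), together with (ii) for a max step, $S'$ avoids everything contributed by the other factors. This gives the condition on variables.

The condition on factors follows from (i), because every factor contains an atom: a node summing over $y$ contains $P_y$, and the empty sum node is dropped. ∎

## 4 THE WIDTH BOUND

**Theorem 1.** *For every influence diagram and every admissible processing order, $w_{mcdag}\le w_{G_p}(\preceq_p)$.*

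*Proof.* Let $n$ be a sum or max node of the final structure, eliminating $S$. At the end of the block in which it was created, $n$ was still a factor of a term. Otherwise a later step of that block would have made it an operand of a node of the same type, and recomposition would have dissolved it.

At that moment, the processed variables formed an initial segment of $o$, since both orders are admissible. They included $S$ and avoided $sc(n)$. Thus $S$ precedes $sc(n)$ in $o$, and Propositions 3 and 2(b) show that $sc(n)$ is a clique of $H$.

This holds for every sum or max node of the final structure, and the scopes of atoms are cliques too. So all hyperedges of $G_n$ are cliques of $H$.

The vertices of $G_n$ lie in $S\cup sc(n)$. Eliminate $S$ in the order $o$. When the turn of $x$ comes, all other remaining vertices follow $x$ in $o$. The hyperedges containing $x$ are cliques, so by (3) the hyperedge created lies in $B(x)$. It has at most $w$ elements and is again a clique, so the argument repeats. Hence $w(n)\le w$. ∎

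## 5 COMPARISON WITH EXISTING WORK

The architecture, the refined hypergraph and the statement of the bound are due to [Pralet *et al.*, 2006a]. The closest related works are the thesis [Pralet, 2006], which treats a general algebraic framework, and [Pralet *et al.*, 2006c], which treats semiring-based models. We know of no proof of the bound by other authors. The proofs in [Pralet *et al.*, 2006b] and in the thesis were not available to us, so we cannot offer a line-by-line comparison. Three points situate the present argument.

- **Classical ingredients.** Proposition 2(b) is the path argument for fill edges of [Rose *et al.*, 1976]. Keeping scopes inside the cliques of a filled graph is standard; see [Chen, 2014] for a use with logical formulas. Proposition 1 is barren-node removal [Shachter, 1986]. It is a syntactic form of the fact, used in [Jensen *et al.*, 1994], that the probability part does not depend on the decision being eliminated.

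- **The simplifying step.** The idea of discounting shared probability factors appears in footnote 3 of the source. As we recall it, the thesis develops this idea by comparing terms in pairs. We have not seen the reference term used for this purpose. It turns the comparison into the single observation (4), and the induction in Proposition 3 never opens a node or computes a width.

- **No uniqueness argument.** The source states that the final structure does not depend on the order chosen within blocks. That would allow one to assume that the processing order is $o$. Linked sets make the assumption unnecessary. This matters because, with the rules as printed, the order can affect the outcome. In $\sum_z\max_d\sum_{r,x,y}P_rP_yP_{x|r,y}P_{z|y}U_{r,d}$, starting with $r,y,x$ leaves a node that sums over both $r$ and $y$, whereas starting with $x,r,y$ leaves none. Theorem 1 covers both outcomes.

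## 6 POSSIBLE EXTENSIONS

The refined hypergraph omits the probability factors of max nodes. The invariant also bounds the tables needed when these factors are counted.

**Proposition 5.** *Suppose that the processing order is $o$. Then every operand of a node created by $D_\Sigma$ or $D_{\max}$ for $x$, before recomposition, has its scope in $\{x\}\cup B(x)$.*

*Proof.* These operands are local, by the proof of Proposition 3. So any variable $v\ne x$ in their scopes shares a tracked set with $x$ just before the step. Both variables are then unprocessed, and Proposition 2(b) makes them adjacent. By (3), $v\in B(x)$. ∎

Each new factor of this run can thus be computed from those it replaces with a table on at most $w+1$ variables. The excess in example (2) arises only from distributing $b$ over the inner product in $R_{\max}$.

## 7 CONCLUSION

The width bound rests on one fact: each term differs from a common utility-free term only on a linked set of variables. At the end of each block, this makes the scopes of the factors cliques of the filled graph. A single optimal order for the potential-based approach, restricted to each node, then decomposes the whole MCDAG within the same width.
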